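# The Conjugate Gradient Barrier: Separating Vector from Matrix Preconditioning on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix optimizers such as Muon and PolarGrad are often said to outperform Adam because Adam treats a weight matrix as a vector. We prove two lower bounds that make this explanation precise for quadratic losses with an isotropic random minimizer.

The first holds for every bounded Hessian whose powers are entrywise close to multiples of the identity. This includes the Kronecker Hessian of matrix quadratic regression with rotationally invariant factors. Take a Gaussian minimizer, a fixed number of steps and growing dimension. Then every optimizer that applies a common odd Lipschitz rule to each entry, Adam included, is matched or beaten by a momentum method with scalar coefficients. In particular, it cannot beat conjugate gradients.

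The second is nonasymptotic and concerns regression with one randomly rotated $m\times m$ Hessian factor, the other factor being the identity. It allows arbitrary computation within blocks of $b$ columns, together with $S$ shared bits that may depend on the whole instance. For square matrices, bounded spectra and a fixed number of steps, conjugate gradients remain asymptotically optimal if $b=o(m)$ and $bS=o(m^2)$. This covers finite-precision factored, low-rank and blocked optimizers. For a random orthogonal minimizer and large $m$, all these methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps on some spectrum of condition number $\kappa$, whereas PolarGrad needs one. For $b=1$, the threshold of $m^2$ bits is sharp up to a logarithm.

## 1 Introduction

Most parameters of a neural network are arranged in matrices, but Adam [2] updates each entry from the history of that entry alone. Muon [3] orthogonalizes the update as a whole, and it often trains faster. Many optimizers lie between the two. They normalize rows and columns, use low-rank updates, or orthogonalize small blocks, in the hope of obtaining the same benefit more cheaply.

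Lau, Long and Su [1] organize these methods by the kind of preconditioning they perform. They view Adam as a vector method that addresses curvature, and they view Muon and their own PolarGrad as matrix methods that address the anisotropy of the gradient. They argue that vector methods are poorly suited to matrix parameters, and they illustrate this on matrix quadratic regression. Their theorems are upper bounds for polar methods, so they do not show that a vector method must be slower. Later work proves lower bounds for sign descent [4]. This leaves open whether Adam itself, a better elementwise rule, or a cheap substitute for orthogonalization could close the gap.

We determine the best that these classes can do on large quadratic problems whose curvature is not aligned with the coordinates. The answer is the loss of unpreconditioned conjugate gradients (CG).

**Contributions.** In all our results the minimizer is Gaussian or, where stated, a scaled random orthogonal matrix.

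1. *Elementwise adaptivity cannot help on flat Hessians* (Theorem 3.1). We give a deterministic delocalization condition, called flatness, which is preserved by Kronecker products. Fix the number of steps and let the dimension grow. The loss of any odd Lipschitz elementwise optimizer then equals the loss of a scalar momentum method plus a nonnegative term. Additive Gaussian gradient noise is allowed.
2. *Subquadratic shared information cannot help either* (Theorem 3.3). When one Hessian factor is randomly rotated and the other is the identity, we drop all regularity assumptions. The optimizer may couple blocks of columns and receive arbitrary advice of bounded length. The bound is explicit for every spectrum.
3. *A separation from polar methods* (Theorem 3.6). On suitable spectra and in large dimension, these classes obey the Chebyshev lower bound with its exact constant. One PolarGrad step has a guarantee that does not depend on the spectrum of the ill-conditioned factor.

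The upper bound for PolarGrad is elementary and essentially known. The new results are the lower bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The entrywise $\ell_4$-norm is $\|W\|_4=(\sum_{ij}W_{ij}^4)^{1/4}$, and $\circ$ is the entrywise product. If $G=U\Sigma V^\top$ is a compact SVD, then $\operatorname{msgn}(G)=UV^\top$. The moments of a measure $\mu$ are $\mu_k=\int\lambda^k\,d\mu$. The set $\mathcal P_T$ consists of the real polynomials $p$ of degree at most $T$ with $p(0)=1$. Constants $C$ do not depend on the dimension.

## 2 Related Work

### 2.1 Comparisons of Vector and Matrix Optimizers

The closest separation is due to Ma, Huang, Chi and Chen [4]. They prove condition-number-free rates for momentum-free Muon on two structured problems. Their lower bounds concern sign descent, which is Adam with both momentum parameters set to zero. Other comparisons treat signSGD [8] or SGD [9]. Our lower bounds hold for entire classes of algorithms with arbitrary memory, on a different family of instances.

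Davis and Drusvyatskiy [5] analyze the one-step decrease of a spectral update. Shulgin et al. [6] note that row-isotropic iterates cancel the curvature of a quadratic. Proposition 3.5 is a form of these observations. The advantage of Adam has been linked to block structure and to the coordinate system [10, 11]. Similarly, row normalization mimics orthogonalization when a Gram matrix is diagonally dominant [12]. We quantify what happens when such alignment is absent.

### 2.2 First-Order Methods in High Dimension

Optimality among entrywise first-order methods was studied for matrices with independent entries in [13]. Our decomposition into trace-free and divergence-free parts comes from orthogonal approximate message passing [14]. The universality theorems of [15, 16, 17] extend such analyses to nearly deterministic $N\times N$ matrices; see also [18]. Those three theorems require off-diagonal entries of size at most $N^{-1/2+o(1)}$.

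A square Kronecker Hessian with randomly rotated factors has entries of order $N^{-1/4}$, so they do not apply. Our condition requires no rate of decay. We can weaken the condition because we use Gaussian calculus in the minimizer [19, 20] in place of moment expansions.

### 2.3 Oracle Lower Bounds

The optimality of Krylov methods for one linear system is classical [21]. Adaptive queries to a rotationally invariant matrix can be reduced to block Krylov information [22], by revealing a Haar matrix gradually as in [23]. These ideas already handle columns that share no information. To allow shared information, we use the multi-instance argument known from lower bounds with advice in cryptography; see [24]. It requires a failure probability that is exponentially small in $m^2$, and proving this is the main work in Theorem 3.3.

## 3 The Conjugate Gradient Barrier

### 3.1 Matrix Quadratic Regression

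The running example of [1] is $f(X)=\frac12\|AXB-C\|_{\rm F}^2$ on $\mathbb R^{m\times n}$. With $C=AX_\star B$, $H=A^\top A$ and $M=BB^\top$, it becomes

$$f(X)=\tfrac12\langle X-X_\star,\;H(X-X_\star)M\rangle_{\rm F}. \tag{1}$$

After flattening, with $N=mn$, this is the case $\mathcal H=M\otimes H$ of

$$f(x)=\tfrac12(x-x_\star)^\top\mathcal H(x-x_\star),\qquad x\in\mathbb R^N,\quad \mathcal H\succeq0. \tag{2}$$

A *Gaussian target* has independent standard normal entries. An *orthogonal target* has $n=m$ and equals $\sqrt m$ times a Haar orthogonal matrix. Targets are always independent of the Hessian.

After $T$ steps from zero, CG has error $-p(\mathcal H)x_\star$ for the best $p\in\mathcal P_T$. If the spectral distribution tends to $\mu$ and the target is Gaussian, then $2f/N$ tends to

$$\mathrm{CG}_T(\mu):=\min_{p\in\mathcal P_T}\int\lambda\,p(\lambda)^2\,d\mu(\lambda).$$

### 3.2 Elementwise Optimizers on Flat Hessians

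**Definition 3.1 (Elementwise optimizer).** Start at $x_0=0$ and iterate

$$g_t=\mathcal H(x_t-x_\star)+\varsigma_t(\mathcal H)\zeta_t,\qquad x_{t+1,i}=\varphi_t(g_{0,i},\dots,g_{t,i}).$$

The rules $\varphi_t:\mathbb R^{t+1}\to\mathbb R$ are odd and Lipschitz, and they do not depend on $i$ or $N$. The $\varsigma_t$ are fixed continuous functions, possibly zero. The $\zeta_t$ are standard Gaussian vectors, independent of each other and of $x_\star$. If every $\varphi_t$ is linear, we call the optimizer a *momentum method*.

Adam and AdamW are elementwise optimizers for any schedule, any $\beta_1\in[0,1)$, any $\beta_2\in(0,1)$ and any fixed offset $\epsilon>0$. Indeed, their update direction is a linear form in the gradient history, divided by $\epsilon$ plus a norm of that history. The same holds for AdaGrad and RMSprop.

**Definition 3.2 (Flatness).** A sequence of positive semidefinite $N\times N$ matrices $\mathcal H$ is *flat with spectrum $\mu$* if $\sup_N\|\mathcal H\|<\infty$ and

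$$\|\mathcal H^k-\mu_kI\|_4^4=o(N)\qquad\text{for every }k\ge1,$$

where $\mu$ is a compactly supported probability measure.

For bounded matrices, it suffices that the largest entry of each $\mathcal H^k-\mu_kI$ tends to zero in absolute value.

**Theorem 3.1 (Elementwise optimizers).** *Let $\mathcal H$ be a deterministic flat sequence with spectrum $\mu$. Let the target be Gaussian, fix $T$, and let $N\to\infty$.*

*(i) For every elementwise optimizer there is a momentum method whose iterates $\bar x_t$, run with the same target and noise, satisfy*

$$\mathbb Ef(x_t)=\mathbb Ef(\bar x_t)+\tfrac12\mathbb E\|\mathcal H^{1/2}(x_t-\bar x_t)\|^2+o(N),\qquad t\le T. \tag{3}$$

*(ii) Fix $L,\eta>0$. With probability tending to one, all elementwise optimizers with $L$-Lipschitz rules simultaneously satisfy*

$$f(x_T)\ge\tfrac N2\big(\mathrm{CG}_T(\mu)-\eta\big).$$

*Without gradient noise, some momentum method has $\mathbb Ef(x_T)=\frac N2(\mathrm{CG}_T(\mu)+o(1))$.*

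By (3), the nonlinear part of the iterate only adds to the loss. Part (ii) is uniform, so it also covers clipping by a global norm, line searches and tuning in hindsight, provided the resulting rules remain $L$-Lipschitz.

**Proposition 3.2 (Flat Hessians).** *(i) Let $H=Q\Lambda Q^\top$, where $Q$ is Haar orthogonal and the diagonal matrices $\Lambda\succeq0$ are bounded with spectral distribution tending to $\mu$. Then $H$ is almost surely flat with spectrum $\mu$.*

*(ii) If $H$ and $M$ are flat, then so is $M\otimes H$. Its spectrum is the law of the product of independent samples from the two spectra.*

**Example 3.1 (Gaussian designs).** Let $A$ and $B$ be normalized Gaussian matrices, with $A$ tall and $B$ wide by fixed factors. Then the Hessian of (1) is almost surely flat. Its spectrum is the law of a product of two Marchenko–Pastur variables. This law has a positive density inside an interval whose endpoints have ratio $\kappa=\lim\kappa(H)\kappa(M)$. The root asymptotics of orthogonal polynomials for such measures [26] give

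$$\lim_{T\to\infty}\mathrm{CG}_T(\mu)^{1/T}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

Thus, for a Gaussian target and with the dimension limit taken first, no tuning of Adam improves on the rate of heavy-ball momentum.

### 3.3 Optimizers with Blocks and Shared Information

We now take $M=I$, use exact gradients $G_t=H(X_t-X_\star)$, and allow a much larger class of methods.

**Definition 3.3 ($(b,S)$-optimizer).** Partition the columns into fixed blocks of size $b$, where $b$ divides $n$. A string $\sigma\in\{0,1\}^S$ is chosen as an arbitrary measurable function of $(H,X_\star)$. Each block $\beta$ then computes

$$X_t^\beta=\Phi_{t,\beta}(G_0^\beta,\dots,G_{t-1}^\beta;\sigma),\qquad 0\le t\le T,$$

where the maps $\Phi_{t,\beta}$ are arbitrary measurable functions. The maps and the string may also depend on an independent random seed.

The rules may be discontinuous, may differ between blocks, and may use the spectrum of $H$. The string can contain every finite-precision statistic exchanged between blocks during the run. Section 4.1 gives examples.

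For $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)\succeq0$, define

$$\mathcal C_{T,K}(\Lambda):=\min_{|\mathcal I|\le K}\ \min_{p\in\mathcal P_T}\ \sum_{i\notin\mathcal I}\lambda_i\,p(\lambda_i)^2.$$

This is the CG value after the most troublesome $K$ eigenvalues have been removed.

**Theorem 3.3 (Blocks and shared information).** *Let $M=I$ and $H=Q\Lambda Q^\top$, with $Q$ Haar orthogonal and $\Lambda\succeq0$ an arbitrary fixed diagonal matrix. Let the target be Gaussian or orthogonal. Let $T\ge1$ and $\delta\in(0,1)$, and let $K\ge3(T+1)^2\max\{b,1/\delta\}$ be an integer. Then every $(b,S)$-optimizer satisfies*

$$\mathbb P\Big[f(X_T)<(1-\delta)\,\frac n2\,\mathcal C_{T,3K}(\Lambda)\Big]\le2^S\exp\Big(-\frac{\delta^2K}{9b}\min\Big\{n,\frac{K}{6(T+1)^2}\Big\}\Big).$$

**Corollary 3.4.** *In this setting, fix $T$ and let $m\to\infty$. Suppose that $\Lambda$ is bounded and its spectral distribution tends to $\mu$. If*

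$$b=o(m)\qquad\text{and}\qquad bS=o(m\min\{m,n\}),$$

*then for every $\eta>0$ we have $f(X_T)\ge\frac{mn}2(\mathrm{CG}_T(\mu)-\eta)$ with probability tending to one.*

### 3.4 Separation from Polar Gradient Methods

The PolarGrad update [1] is $X_{t+1}=X_t-\gamma\|G_t\|_*\operatorname{msgn}(G_t)$.

**Proposition 3.5 (One PolarGrad step).** *Let $m\le n$ and $H,M\succ0$ in (1). Use the exact gradient, $X_0=0$ and $\gamma=1/(\|M\|\operatorname{tr}H)$. For an orthogonal target and $M=I$, we have $X_1=X_\star$. For a Gaussian target,*

$$\mathbb Ef(X_1)\le\Big(1-\frac{\operatorname{tr}M}{(m+n+1)\|M\|}\Big)\mathbb Ef(0).$$

*For $M=I$ the factor is $(m+1)/(m+n+1)$, whatever the spectrum of $H$.*

**Theorem 3.6 (Separation).** *Fix $T\ge1$, $\kappa>1$ and $\eta>0$, and put*

$$\Theta=\cosh\Big(T\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

*There are diagonal matrices $\Lambda$ with entries in $[1,\kappa]$ such that the following holds for $H=Q\Lambda Q^\top$, with $Q$ Haar, $n\ge m$ and $m\to\infty$.*

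*(i) Let $M=I$ and let the target be Gaussian or orthogonal. Every $(b,S)$-optimizer with $b=o(m)$ and $bS=o(m^2)$ has $f(X_T)\ge(\Theta^{-2}-\eta)f(0)$ with probability tending to one.*

*(ii) Let $M$ be deterministic and flat, with eigenvalues bounded away from zero, and let the target be Gaussian. The same bound holds for every elementwise optimizer.*

*(iii) Let $M=I$ and $\varepsilon\in(0,1)$. Some $(1,S)$-optimizer with $S=O(m^2\log(m\kappa/\varepsilon))$ has $f(X_1)\le\varepsilon f(0)$.*

Since $\Theta^{-2}\ge\exp(-4T/(\sqrt\kappa-1))$, the optimizers in (i) and (ii) need

$$T\ge\frac{\sqrt\kappa-1}{4}\log\frac1\varepsilon$$

steps to guarantee relative loss $\varepsilon$ in large dimension. When $M=I$, one PolarGrad step gives zero loss for an orthogonal target. For a Gaussian target, it roughly halves the expected loss if $n=m$, and it multiplies the expected loss by at most $\varepsilon$ if $n\ge(m+1)/\varepsilon$.

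**Remark 3.1.** The hard spectrum has many small eigenvalues and few large ones. Spectra of this general shape are among those on which Muon does well in the experiments of [7].

## 4 A Preconditioning View of the Barrier

### 4.1 Vector Methods vs. Matrix Methods

Suppose that each number shared between blocks is stored in $w$ bits. Concatenating these numbers gives a valid string $\sigma$, because each block can reproduce its iterates from $\sigma$ and its own gradients. Each gradient evaluation counts as a step.

| Optimizer | Block size | Shared bits $S$ |
|---|---|---|
| Adam, Lion or signSGD, with clipping and a tuned schedule | $1$ | $O(Tw)$ |
| L-BFGS or nonlinear CG on the flattened matrix | $1$ | $O(T^2w)$ |
| Adafactor [29], row or column normalization | $1$ | $O(Tmw)$ |
| Rank-$r$ updates, as in GaLore [30] and Dion [31] | $1$ | $O(Tr(m+n)w)$ |
| Shampoo [32] or Muon on fixed blocks of $b$ columns | $b$ | $O(Tw)$ |

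For $n=m$ and fixed $T$ and $w$, Corollary 3.4 applies to every row of the table when $r=o(m)$ and $b=o(m)$. In this model, a low-rank or blocked method needs a rank or block size proportional to $m$ to gain a constant factor over CG.

The shape of the matrix also matters. If $n=o(m)$, we may take $b=n$ and $S=0$. The corollary then applies to every first-order method, including full Muon.

### 4.2 Curvature Anisotropy vs. Gradient Anisotropy

Theorem 3.1 fails without some condition on the eigenvectors. Let $\mathcal H$ be diagonal with entries $\lambda_i\in[1,\kappa]$, and use exact gradients. Setting $x_1=g_0$ gives $g_{1,i}-g_{0,i}=\lambda_ig_{0,i}$. The rule

$$\varphi_1(g_0,g_1)=-g_0\big/\operatorname{clip}_{[1,\kappa]}\big((g_1-g_0)/g_0\big),\qquad\varphi_1(0,g_1)=0,$$

is odd and Lipschitz, and it returns $x_2=x_\star$.

An elementwise method can therefore be a perfect curvature preconditioner in one basis and gain nothing over CG after a random rotation. Orthogonalization is unaffected by the rotation. For $M=I$ and an orthogonal target, we have $(G_0G_0^\top)^{1/2}=\sqrt m\,H$. In that case the two anisotropies distinguished in [1] coincide, and removing that of the gradient removes that of the curvature.

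### 4.3 Explicit Preconditioners vs. Implicit Preconditioners

The string $\sigma$ may describe an explicit preconditioner computed with full knowledge of $H$. In the setting of Corollary 3.4 with $n\ge m$, no preconditioner described by $o(m^2)$ bits improves the limiting loss, whatever its structure. The polar step stores no preconditioner between iterations. It does, however, couple the columns through the $m\times m$ matrix $G_tG_t^\top$. Theorem 3.6 shows that shared information of about this size is necessary.

## 5 Proofs

### 5.1 Proofs for Section 3.2

We use the following elementary inequalities for $N\times N$ matrices:

$$\|W\|_4^4\le\|W\|^2\|W\|_{\rm F}^2\le N\|W\|^4,\qquad\|V\circ W\|_{\rm F}\le\|V\|_4\|W\|_4,\qquad\|W\circ W\|\le\|W\|^2. \tag{4}$$

Let $y,y'$ be independent standard Gaussian vectors, and set $y_\theta=\theta y+\sqrt{1-\theta^2}\,y'$. For smooth Lipschitz functions $F$ and $G$, the Gaussian covariance identity [19, 20] and the $L^4$ Poincaré inequality [28] state that

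$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\langle\nabla F(y),\nabla G(y_\theta)\rangle\,d\theta,\qquad\mathbb E|F-\mathbb EF|^4\le C\,\mathbb E\|\nabla F\|^4. \tag{5}$$

Now let $F=(F^\alpha)$ be a centered vector of such functions, and put $\Gamma^{\alpha\alpha'}=\int_0^1\langle\nabla F^\alpha(y),\nabla F^{\alpha'}(y_\theta)\rangle\,d\theta$. Let $Z\sim\mathcal N(0,\Sigma)$. Let $d$ be a *test function*, meaning a bounded smooth function with bounded derivatives. Then

$$|\mathbb Ed(F)-\mathbb Ed(Z)|\le C_d\sum_{\alpha,\alpha'}\mathbb E|\Gamma^{\alpha\alpha'}-\Sigma^{\alpha\alpha'}|. \tag{6}$$

To see this, take $Z$ independent of $(y,y')$. By (5), the derivative of $\mathbb Ed(\sqrt sF+\sqrt{1-s}Z)$ in $s$ is $\frac12\sum\mathbb E[\partial_{\alpha\alpha'}d\cdot(\Gamma^{\alpha\alpha'}-\Sigma^{\alpha\alpha'})]$. Integrating over $s\in[0,1]$ gives (6).

**Decomposition of the iterates.** Call a function *regular* if it is odd and smooth and all its derivatives of positive order are bounded. We first assume that the rules $\varphi_t$ are regular.

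Write $z=(z_0,\dots,z_T)=(x_\star,\zeta_0,\dots,\zeta_{T-1})$. The iterates and gradients of a momentum method have the form $\sum_er_e(\mathcal H)z_e$, with continuous functions $r_e$ that do not depend on $N$.

We inductively construct a momentum method $\bar x_{t+1}=\sum_{s\le t}a_{t,s}\bar g_s$, vectors $u_t$, regular functions $h_t$ and polynomials $q_{t,s}$ such that

$$x_t=\bar x_t+\sum_{s<t}q_{t,s}(\mathcal H)\,h_s. \tag{7}$$

Here $h_s$ also denotes the vector obtained by applying $h_s$ entrywise to $(u_0,\dots,u_s)$. Equation (7) is trivial for $t=0$.

Given (7), write $\lambda q_{t,s}(\lambda)=c_{t,s}+P_{t,s}(\lambda)$, where $c_{t,s}$ is a constant and $\int P_{t,s}\,d\mu=0$. Define

$$u_t:=g_t-\sum_{s<t}c_{t,s}h_s=\bar g_t+\sum_{s<t}P_{t,s}(\mathcal H)h_s. \tag{8}$$

By the first expression, $g_0,\dots,g_t$ are regular entrywise functions of $u_0,\dots,u_t$. Hence $x_{t+1}=\psi_t(u_0,\dots,u_t)$ for a regular function $\psi_t$.

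Lemma 5.2 below shows that the entries of $(u_0,\dots,u_t)$ have a Gaussian limit $Z$. Set

$$a_{t,s}=\mathbb E\,\partial_s\psi_t(Z),\qquad h_t(u_0,\dots,u_t)=\psi_t(u_0,\dots,u_t)-\sum_{s\le t}a_{t,s}u_s. \tag{9}$$

Substituting the second expression in (8) into $x_{t+1}=\sum_sa_{t,s}u_s+h_t$ gives (7) at time $t+1$. Each map $z\mapsto u_t$ is odd and smooth, with a Lipschitz constant independent of $N$.

**Replicas.** A *replica* of $z$ is $z^c=\sum_jc_jy_j$, where $y=(y_j)$ consists of finitely many independent copies of $z$ and $c$ is a fixed unit vector. We prove the following statement by induction.

> $(\mathrm G_t)$ For any finite family of replicas, let $F_i=(u_s(z^c)_i)_{s\le t,\,c}$. There is a centered Gaussian vector $Z$ such that $\frac1N\sum_i|\mathbb Ed(F_i)-\mathbb Ed(Z)|\to0$ for every test function $d$.

Let $\mathcal D_t$ be the algebra of random diagonal matrices $D=\operatorname{Diag}(d(F_i))$, over all such families and test functions. Under $(\mathrm G_t)$, we call $D$ *centered* if $\mathbb Ed(Z)=0$. In that case $\|\mathbb ED\|_{\rm F}=o(\sqrt N)$. Every element of $\mathcal D_t$ is a centered element plus a constant multiple of $I$. The statement $(\mathrm G_{-1})$ is empty, and $\mathcal D_{-1}$ consists of the multiples of $I$.

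We call $P=r(\mathcal H)$ *centered* if $r$ is continuous and $\int r\,d\mu=0$. An *alternating word of length $k$* is a product

$$W=P_0D_1P_1\cdots D_kP_k$$

of centered matrices of these two kinds. Its spectral norm is bounded by a deterministic constant.

**Lemma 5.1.** *Assume $(\mathrm G_t)$. For every alternating word $W$ over $\mathcal D_t$, every centered $D\in\mathcal D_t$ and every $D'\in\mathcal D_t$,*

$$\text{(a)}\quad\mathbb E\|W\|_4^4=o(N),\qquad\qquad\text{(b)}\quad\|\mathbb E[DWD']\|_{\rm F}=o(\sqrt N).$$

*Proof.* Regard all matrices as functions of $y$. For any diagonal factor $\tilde D$, the Jacobian $\Psi$ of its diagonal satisfies $\|\Psi\|\le C$. Split a product at this factor as $W_-\tilde DW_+$. By the product rule, the factor contributes

$$\Psi^\top\big((W_-)_{il}(W_+)_{lj}\big)_{l\le N} \tag{10}$$

to the gradient of the $(i,j)$ entry of the product.

We use induction on the length. For length zero, (a) follows from flatness, polynomial approximation of $r$, and (4).

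*Part (a) up to length $k$ implies part (b) for length $k$.* We have $\|\mathbb E[D]\,\mathbb E[WD']\|_{\rm F}=o(\sqrt N)$. It remains to bound the matrix with entries $\operatorname{Cov}((WD')_{ij},D_{ii})$. Let $\Psi_0$ be the Jacobian of the diagonal of $D$. By (5) and (10), this matrix is a sum, over the diagonal factors of $WD'$, of

$$\int_0^1\mathbb E\big[(W_-\circ V_\theta)W_+\big]\,d\theta,\qquad V_\theta=\Psi_0(y_\theta)\Psi(y)^\top.$$

Each prefix $W_-$ is an alternating word of length at most $k$, and $\|V_\theta\|\le C$. By (4), the Frobenius norm of the integral is at most $CN^{1/4}\,\mathbb E\|W_-\|_4=o(\sqrt N)$.

*Parts (a) and (b) up to length $k$ imply part (a) for length $k+1$.* Write $W=P_0D_1W'$. Part (b) with $D'=I$ gives $\|\mathbb EW\|_{\rm F}=o(\sqrt N)$. Hence $\|\mathbb EW\|_4^4=o(N)$ by (4).

For the fluctuations, the squared norm of (10) is at most $C\big((W_-\circ W_-)(W_+\circ W_+)\big)_{ij}$. Apply the Poincaré inequality to each entry and sum:

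$$\mathbb E\|W-\mathbb EW\|_4^4\le C\sum\mathbb E\|(W_-\circ W_-)(W_+\circ W_+)\|_{\rm F}^2\le C\sum\mathbb E\|W_-\|_4^4=o(N).$$

The sums run over the diagonal factors of $W$, and each prefix has length at most $k$. ∎

Let $J_{t,e}$ be the Jacobian of $u_t$ with respect to $z_e$. Differentiating (8) gives

$$J_{t,e}=r_{t,e}(\mathcal H)+\sum_{v\le s<t}P_{t,s}(\mathcal H)D_{s,v}J_{v,e},\qquad D_{s,v}=\operatorname{Diag}(\partial_vh_s).$$

The matrices $D_{s,v}$ are centered by (9). Therefore $J_{t,e}$ is a finite sum of terms

$$(P_1D_1)\cdots(P_kD_k)\,r(\mathcal H),\qquad k\ge0, \tag{11}$$

where $r$ is continuous and all the $P_j$ and $D_j\in\mathcal D_{t-1}$ are centered.

**Lemma 5.2.** *$(\mathrm G_{t-1})$ implies $(\mathrm G_t)$.*

*Proof.* Each $F_i$ is centered, because it is odd in $y$. We apply (6). The entry of $\Gamma_i$ indexed by $(s,c)$ and $(s',c')$ is

$$\langle c,c'\rangle\sum_e\int_0^1\big(J_{s,e}(z^c)\,J_{s',e}(z_\theta^{c'})^\top\big)_{ii}\,d\theta.$$

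Here $z_\theta^{c'}$ is formed from $y_\theta$, so for fixed $\theta$ it is again a replica. By (11), the matrix inside the integral is a sum of terms

$$R=(P_1D_1)\cdots(P_kD_k)\,r(\mathcal H)\,(D'_lP'_l)\cdots(D'_1P'_1).$$

We claim that $\mathbb E\|R-\tau I\|_4^4=o(N)$ for some constant $\tau$. We use induction on $k+l$.

Split $r$ into a centered function and a constant. The centered part gives an alternating word, which is negligible by Lemma 5.1(a). For the constant part there are three cases.

- If $k=l=0$, it is a multiple of $I$.
- If exactly one of $k,l$ is zero, it is an alternating word multiplied by a bounded diagonal matrix. This is again negligible.
- If $k,l\ge1$, split $D_kD'_l$ into a centered element and a constant. The centered element gives an alternating word. The constant gives a term of the same form as $R$, with middle factor $P_kP'_l$ and with $k$ and $l$ each reduced by one.

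This proves the claim. In particular, $\frac1N\sum_i\mathbb E|R_{ii}-\tau|\to0$.

The Jacobians are uniformly bounded. Dominated convergence in $\theta$ therefore gives a deterministic matrix $\Sigma$ with $\frac1N\sum_i\mathbb E\|\Gamma_i-\Sigma\|\to0$. Since $\mathbb E\Gamma_i$ is the covariance matrix of $F_i$, the limit $\Sigma$ is symmetric and positive semidefinite. Averaging (6) over $i$ proves $(\mathrm G_t)$. ∎

*Proof of Theorem 3.1.* (i) Suppose first that the rules are regular. The Jacobian of $h_s$ with respect to $z_e$ is $\nabla_eh_s=\sum_vD_{s,v}J_{v,e}$. By (11), it is a sum of terms $D\,r(\mathcal H)$ and $DWD'\,r(\mathcal H)$, with $D$ centered and $W$ alternating. Lemma 5.1(b) gives $\|\mathbb E\nabla_eh_s\|_{\rm F}=o(\sqrt N)$. For every continuous $r$, Gaussian integration by parts now yields

$$\mathbb E\langle r(\mathcal H)z_e,h_s\rangle=\operatorname{tr}\big(r(\mathcal H)\,\mathbb E\nabla_eh_s\big)=o(N).$$

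By (7), it follows that $\mathbb E\langle\mathcal H(\bar x_t-x_\star),x_t-\bar x_t\rangle=o(N)$. Expanding the quadratic (2) proves (3).

For Lipschitz rules, convolve each $\varphi_t$ with a centered Gaussian of width $\nu$. The resulting rules are regular and have the same Lipschitz bound. Their iterates differ from the original ones by at most $C\nu\sqrt N$. By induction on $t$, the Lipschitz constants of the $\psi_t$ are bounded uniformly in $\nu$, and hence so are the coefficients $a_{t,s}$.

Choose a sequence $\nu\to0$ along which the coefficients converge. All the iterates have second moment $O(N)$. Along this sequence, each of the three expectations in (3), divided by $N$, therefore converges uniformly in $N$. So (3) holds for the limiting coefficients.

(ii) For a momentum method, $\bar x_T-x_\star$ equals $-p(\mathcal H)x_\star$ plus independent centered noise, for some fixed $p\in\mathcal P_T$. Flatness implies $N^{-1}\operatorname{tr}\mathcal H^k\to\mu_k$. Thus (3) gives

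$$\liminf_{N\to\infty}\ 2\,\mathbb Ef(x_T)/N\ge\mathrm{CG}_T(\mu).$$

The function $\sqrt{f(x_T)/N}$ is $CN^{-1/2}$-Lipschitz in $z$. By Gaussian concentration, the claimed bound holds in probability for any finite set of optimizers.

By the Arzelà–Ascoli theorem, the odd $L$-Lipschitz functions have a finite $\nu$-net in the norm $\sup_g|\varphi(g)|/(1+\|g\|^2)$. Let $x'_t$ and $g'_t$ be the iterates and gradients for rules from the net that are within $\nu$ of the given rules. Induction on $t$ gives

$$\|x_T-x'_T\|\le C\nu\Big(\sqrt N+\sum_{t<T}\|g'_t\|_4^2\Big).$$

The vector $g'_t$ is centered and $C$-Lipschitz in $z$. By (5), we have $\mathbb E\|g'_t\|_4\le CN^{1/4}$. The function $\|g'_t\|_4$ is also $C$-Lipschitz. Hence $\|g'_t\|_4\le2CN^{1/4}$ throughout the net, with probability tending to one. These constants do not depend on $\nu$, so a sufficiently small $\nu$ gives the uniform bound.

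Finally, suppose that there is no noise. Taking $x_{t+1}=g_t$ for $t<T-1$ makes $g_t$ a polynomial in $\mathcal H$ of degree exactly $t+1$, with no constant term, applied to $x_\star$. A linear last step can then realize any $p\in\mathcal P_T$. ∎

*Proof of Proposition 3.2.* (i) Put $P=H^k-m^{-1}\operatorname{tr}(H^k)I$. For a fixed unit vector $v$, the quantity $v^\top Pv$ is a centered Lipschitz function of the uniform unit vector $Q^\top v$. By concentration on the sphere, it is $O(\sqrt{\log m/m})$ except with probability $O(m^{-4})$. Polarization, a union bound and the Borel–Cantelli lemma give $\max_{ij}|P_{ij}|\to0$ almost surely. Since $\|P\|_{\rm F}^2=O(m)$ and $m^{-1}\operatorname{tr}H^k\to\mu_k$, flatness follows.

(ii) Let $\mu$ and $\mu'$ be the spectra of $H$ and $M$. Then

$$M^k\otimes H^k-\mu'_k\mu_kI=M^k\otimes(H^k-\mu_kI)+\mu_k(M^k-\mu'_kI)\otimes I.$$

The entrywise $\ell_4$-norm is multiplicative under Kronecker products. By (4), the fourth power of the norm of each term is $o(mn)$. ∎

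### 5.2 Proofs for Section 3.3

Write $\mathcal C=\mathcal C_{T,3K}(\Lambda)$. We may assume $\mathcal C>0$, since otherwise the theorem is trivial.

The next lemma controls a polynomial that is chosen after seeing the target. The proof replaces it with a nearly optimal polynomial that depends on only a few linear measurements of the target.

**Lemma 5.3.** *Let $K\ge3(T+1)^2/\delta$. Let $\Pi$ and $\Pi'$ be orthogonal projections on $\mathbb R^m$ whose coranks sum to at most $K$. For $y\sim\mathcal N(0,I_m)$, put*

$$\omega(y)=\min_{p\in\mathcal P_T}\|\Pi\Lambda^{1/2}p(\Lambda)\Pi'y\|^2.$$

*Then, for all $s\ge0$,*

$$\mathbb E\exp\Big(-\frac{s\,\omega(y)}{1-\delta/3}\Big)\le\Big(1+\frac{2s\mathcal C}K\Big)^{-K/2}. \tag{12}$$

*Proof.* Put $R_j=\Pi\Lambda^{j+1/2}\Pi'$ and $R(c)=R_0+\sum_{j=1}^Tc_jR_j$, so that $\omega=\min_c\|R(c)y\|^2$. Let $\rho=\lfloor K/(T+1)\rfloor$. Then $\rho\ge T+2$ and $T/(\rho-1)\le\delta/3$. Let $\Omega$ be an independent $\rho\times m$ standard Gaussian matrix. Let $\hat c$ be the minimum-norm minimizer of $\|\Omega R(c)y\|$.

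Fix $y$. Let $U$ have orthonormal columns spanning $R_1y,\dots,R_Ty$, and let $r\le T$ be its rank. Let $v\perp U$ be the optimal residual, so that $\|v\|^2=\omega$. Then

$$R(\hat c)y=v-U(\Omega U)^\dagger\Omega v.$$

The Gaussian arrays $\Omega U$ and $\Omega v$ are independent. Also, $\mathbb E\|(\Omega U)^\dagger\|_{\rm F}^2=r/(\rho-r-1)$ by the inverse Wishart formula; see [25]. This gives the standard identity for sketched least squares:

$$\mathbb E_\Omega\|R(\hat c)y\|^2=\frac{\rho-1}{\rho-r-1}\,\omega\le\frac{\omega}{1-\delta/3}.$$

By Jensen's inequality, the left side of (12) is at most $\mathbb E\exp(-s\|R(\hat c)y\|^2)$.

Now condition on $\Omega$ and on $\Omega R_0y,\dots,\Omega R_Ty$. This determines $\hat c$, and hence a polynomial $\hat p\in\mathcal P_T$. It fixes at most $\rho(T+1)\le K$ linear functionals of $y$. Conditionally, $y$ is therefore a fixed vector plus $\Pi''y'$, where $y'$ is standard Gaussian and $\Pi''$ is an orthogonal projection of corank at most $K$.

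For any vector $v_0$ and matrix $R$, the Gaussian integral gives

$$\mathbb E e^{-s\|v_0+Ry'\|^2}\le\det(I+2sR^\top R)^{-1/2}.$$

We apply this with $R=R(\hat c)\Pi''$, which differs from $\Lambda^{1/2}\hat p(\Lambda)$ by a matrix of rank at most $2K$. Let $a_1\ge a_2\ge\cdots$ be the numbers $\lambda_i\hat p(\lambda_i)^2$, padded with zeros. Interlacing of singular values gives

$$\log\det(I+2sR^\top R)\ge\sum_{i>2K}\log(1+2sa_i).$$

Put $\tau=\mathcal C/K$. We claim that $\sum_{i>2K}\min\{a_i,\tau\}\ge\mathcal C$. If $a_{3K}\ge\tau$, the first $K$ terms suffice. Otherwise the sum is at least $\sum_{i>3K}a_i$, which is at least $\mathcal C$ by definition.

By concavity, $\log(1+2sa)\ge\tau^{-1}\min\{a,\tau\}\log(1+2s\tau)$. The log-determinant is thus at least $K\log(1+2s\tau)$, which proves (12). ∎

*Proof of Theorem 3.3.* Condition on the seed. We prove the bound without the factor $2^S$ for the algorithm run with an arbitrary *fixed* string. A union bound over the strings then gives the theorem. With the string fixed, each block can be run separately from the others.

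Let $\Xi=Q^\top X_\star$, with columns $\xi_j$. It has the same law as $X_\star$ and is independent of $Q$. Put

$$\ell_j=\|\Lambda^{1/2}(Q^\top x_{T,j}-\xi_j)\|^2,$$

where $x_{T,j}$ is column $j$ of $X_T$. Let $\ell_\beta$ be the average of the $\ell_j$ over block $\beta$. The average over all columns is $\bar\ell=2f(X_T)/n$. Set

$$k=\min\Big\{\frac nb,\Big\lfloor\frac K{3b(T+1)^2}\Big\rfloor\Big\}\ge1.$$

Choose any $k$ blocks, and run them one after another.

*Step 1: revealing $Q$ gradually.* We maintain a subspace $V$ on which $Q$ is known, starting with $V=\{0\}$. By Haar invariance, conditional on what has been revealed, $Q$ restricts to a uniformly random isometry from $V^\perp$ to $(QV)^\perp$. Two operations are needed.

- To compute $Q^\top x$, split $x$ along $QV$ and its complement. If the second component is nonzero, its preimage has a uniform direction in $V^\perp$. Generate this direction by projecting a fresh standard Gaussian vector onto $V^\perp$, and add it to $V$.
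- To compute $Qv$, generate the image of the component of $v$ in $V^\perp$ using other fresh randomness, and add $v$ to $V$.

Both operations preserve the conditional law just described. The simulation therefore has the same law as the actual run.

When block $\beta$ begins, we reveal its target columns $\Xi^\beta$. We apply the first operation to the columns of $X_t^\beta$ for $t\le T$. We apply the second to the columns of $\Lambda(Q^\top X_t^\beta-\Xi^\beta)$ for $t<T$, which produces $G_t^\beta$. Each block increases $\dim V$ by at most $b(2T+1)$, and its loss is known when it finishes.

*Step 2: the space reached by a block.* Let $V_0$ be the known subspace when block $\beta$ begins. Let $Y$ be the span of the $b(T+1)$ Gaussian vectors reserved for its operations of the first kind. By induction on $t$, the known subspace after processing $X_t^\beta$ lies in

$$\sum_{i=0}^t\Lambda^i(V_0+Y)+\sum_{i=1}^t\Lambda^i\operatorname{span}(\Xi^\beta).$$

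Fix $j\in\beta$ and define

$$W_j=\sum_{i=0}^T\Lambda^i\big(V_0+Y+\operatorname{span}\{\xi_l:l\in\beta,\ l\ne j\}\big).$$

Then $Q^\top x_{T,j}\in W_j+\operatorname{span}\{\Lambda\xi_j,\dots,\Lambda^T\xi_j\}$, and

$$\dim W_j\le(T+1)\big[(k-1)b(2T+1)+b(T+2)\big]\le2kb(T+1)^2.$$

Let $\Pi$ be the projection onto $(\Lambda^{1/2}W_j)^\perp$. It follows that

$$\ell_j\ge\min_{p\in\mathcal P_T}\|\Pi\Lambda^{1/2}p(\Lambda)\xi_j\|^2. \tag{13}$$

*Step 3: a conditional bound for each block.* Condition on the earlier blocks, on the vectors spanning $Y$, and on the other target columns in $\beta$. This fixes $\Pi$.

For a Gaussian target, $\xi_j$ is still standard Gaussian, and we take $\Pi'=I$.

For an orthogonal target, let $\Pi'$ project onto the orthogonal complement of the target columns on which we have conditioned. Its corank is less than $kb$. The vector $\xi_j$ has the law of $\sqrt m\,\Pi'y/\|\Pi'y\|$, and under this coupling $\omega(y)=(\|\Pi'y\|^2/m)\,\omega(\xi_j)$. The scalar factor is independent of $\xi_j$ and has mean at most one. By Jensen's inequality, $\mathbb Ee^{-s\omega(\xi_j)}\le\mathbb Ee^{-s\omega(y)}$ for all $s\ge0$.

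In both cases the coranks sum to at most $3kb(T+1)^2\le K$. Apply Lemma 5.3 and (13), and then use convexity of the exponential to average over $j\in\beta$:

$$\mathbb E\Big[\exp\Big(-\frac{s\,\ell_\beta}{1-\delta/3}\Big)\,\Big|\,\text{earlier blocks}\Big]\le\Big(1+\frac{2s\mathcal C}K\Big)^{-K/2}.$$

*Step 4: combining the blocks.* Multiply these conditional bounds over the $k$ chosen blocks. The quantity $k\bar\ell$ is the average of $\sum_\beta\ell_\beta$ over all choices of $k$ blocks. Another use of convexity gives

$$\mathbb E\exp\Big(-\frac{sk\bar\ell}{1-\delta/3}\Big)\le\Big(1+\frac{2s\mathcal C}K\Big)^{-kK/2}.$$

Put $\nu=2\delta/3$ and $s=\nu K/(2\mathcal C)$. If $\bar\ell<(1-\delta)\mathcal C$, then $\bar\ell/(1-\delta/3)<(1-\nu)\mathcal C$. By Markov's inequality, this event has probability at most

$$\exp\Big(\frac{kK}2\big[\nu(1-\nu)-\log(1+\nu)\big]\Big)\le e^{-kK\nu^2/4}=e^{-\delta^2kK/9}.$$

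Finally, $k\ge b^{-1}\min\{n,K/(6(T+1)^2)\}$. ∎

*Proof of Corollary 3.4.* We may assume $\mathrm{CG}_T(\mu)>0$. Then $\lambda\,d\mu$ has more than $T$ support points, so the moment matrix $\mathsf M=(\mu_{i+j+1})_{i,j=0}^T$ is positive definite. We have $\mathrm{CG}_T(\mu)=1/(\mathsf M^{-1})_{00}$, which is continuous in the moments.

Deleting any $o(m)$ eigenvalues does not change the limiting moments. Hence $\mathcal C_{T,3K}(\Lambda)/m\to\mathrm{CG}_T(\mu)$ whenever $K=o(m)$.

The hypotheses and $b\le n$ imply $b(S+1)=o(m\min\{m,n\})$. Fix $\delta$, and let $K/m\to0$ so slowly that

$$K/b\to\infty\qquad\text{and}\qquad\Big(\frac Km\Big)^2\,\frac{m\min\{m,n\}}{b(S+1)}\to\infty.$$

The failure probability in Theorem 3.3 then tends to zero. Taking $\delta$ small completes the proof. ∎

### 5.3 Proofs for Section 3.4

*Proof of Proposition 3.5.* Let $G=-HX_\star M$ and $O=\operatorname{msgn}(G)$. We have $\langle O,HOM\rangle_{\rm F}\le\|M\|\operatorname{tr}H$. Expanding (1) therefore gives

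$$f(X_1)\le f(0)-\frac{\|G\|_*^2}{2\|M\|\operatorname{tr}H}. \tag{14}$$

For an orthogonal target and $M=I$, we have $\|G\|_*=\sqrt m\operatorname{tr}H$ and $f(0)=\frac m2\operatorname{tr}H$. Thus $f(X_1)=0$.

For a Gaussian target, write $X_\star=U\Sigma V^\top$ with independent factors and Haar-distributed singular vectors. Then

$$\|G\|_*\ge\langle UV^\top,HX_\star M\rangle_{\rm F}=\operatorname{tr}\big(U^\top HU\,\Sigma\,V^\top MV\big).$$

Let $\tau$ be a uniformly chosen singular value of $X_\star$. Taking expectations gives $\mathbb E\|G\|_*\ge\operatorname{tr}H\cdot\operatorname{tr}M\cdot\mathbb E\tau/n$.

The Wishart moments are $\mathbb E\tau^2=n$ and $\mathbb E\tau^4=n(m+n+1)$. By Hölder's inequality,

$$(\mathbb E\tau)^2\ge\frac{(\mathbb E\tau^2)^3}{\mathbb E\tau^4}=\frac{n^2}{m+n+1}.$$

Insert this into (14), using $\mathbb E\|G\|_*^2\ge(\mathbb E\|G\|_*)^2$ and $\mathbb Ef(0)=\frac12\operatorname{tr}H\operatorname{tr}M$. ∎

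*Proof of Theorem 3.6.* We use the classical Chebyshev construction. Let $\lambda_0,\dots,\lambda_T$ be the extreme points of the degree-$T$ Chebyshev polynomial of $[1,\kappa]$, in increasing order. Put $e_0=e_T=\frac12$, and $e_j=1$ otherwise. Define probability vectors by $w_j\propto e_j/\lambda_j$ and $\pi_j\propto e_j/\lambda_j^2$.

The barycentric interpolation formula [27] provides a constant $c$ such that

$$p(0)=c\sum_j(-1)^jw_j\,p(\lambda_j)$$

for all polynomials of degree at most $T$. Substituting the Chebyshev polynomial shows that $|c|=\Theta$. By the Cauchy–Schwarz inequality, $\sum_jw_jp(\lambda_j)^2\ge\Theta^{-2}$ for all $p\in\mathcal P_T$.

Let $\mu$ put mass $\pi_j$ at $\lambda_j$. Since $\lambda_j\pi_j=\mu_1w_j$, we obtain

$$\mathrm{CG}_T(\mu)\ge\mu_1\Theta^{-2}.$$

Choose $\Lambda$ so that the multiplicity of $\lambda_j$ is within one of $\pi_jm$.

(i) For both targets, $2f(0)/(mn)\to\mu_1$ in probability. The claim follows from Corollary 3.4.

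(ii) Let $\mu'$ be the spectrum of $M$, and condition on $Q$. By Proposition 3.2, $M\otimes H$ is almost surely flat. If $p\in\mathcal P_T$, then $\lambda\mapsto p(\lambda\lambda')$ also belongs to $\mathcal P_T$. Hence

$$\iint\lambda\lambda'\,p(\lambda\lambda')^2\,d\mu(\lambda)\,d\mu'(\lambda')\ge\mu_1\mu'_1\Theta^{-2}.$$

Since $2f(0)/(mn)\to\mu_1\mu'_1$ in probability, the claim follows from Theorem 3.1(ii).

(iii) The entries of $H^{-1}$ lie in $[-1,1]$. Let $\sigma$ encode a matrix $P$ that approximates them to within $\sqrt\varepsilon/(m\kappa)$. Take $X_0=0$ and $X_1=-PG_0$, which is a columnwise rule. Then $X_1-X_\star=(P-H^{-1})HX_\star$ and $\|H^{1/2}(P-H^{-1})H^{1/2}\|\le\sqrt\varepsilon$. Thus $f(X_1)\le\varepsilon f(0)$. ∎

**Remark 5.1 (Size of the hard instance).** We have $\pi_j\ge1/(2T\kappa^2)$. If $K=\lfloor\delta m/(8T\kappa^2)\rfloor\ge1$, then at least $(1-\delta)\pi_jm$ copies of each $\lambda_j$ survive the removal of $3K$ eigenvalues. Hence $\mathcal C_{T,3K}(\Lambda)\ge(1-\delta)m\mu_1\Theta^{-2}$. For the optimizers in Section 4.1 with $n=m$, Theorem 3.3 therefore gives the lower bound once $m$ exceeds a polynomial in $\kappa,T,b,r,w$ and $1/\delta$.

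## 6 Discussion

For the quadratic problems studied here, the distinction in [1] between vector and matrix preconditioning is a separation in complexity. On flat Hessians, elementwise adaptivity achieves nothing beyond scalar momentum. With one randomly rotated Hessian factor, small blocks and subquadratic shared information also fail to beat CG. A polar step can beat it by an arbitrarily large factor in the number of iterations.

The results have several limits.

- Theorem 3.1 fixes the number of steps and the Lipschitz bound before taking the dimension limit.
- Theorem 3.3 needs $M=I$, counts shared information in bits, and is informative only for $T=O(\sqrt{m/b})$.
- Both theorems use isotropic targets, and neither treats multiplicative minibatch noise.
- The guarantee for PolarGrad concerns its first step. We do not claim condition-number-free convergence to high accuracy for general targets.

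We report no experiments. Neural network Hessians have coordinate structure that Adam can exploit [10, 11], so our results do not say that Adam is no better than momentum in practice. They suggest a quantity to measure in each layer: the normalized $\ell_4$-distance of the first few Hessian powers from multiples of the identity. On the theoretical side, it remains open to extend Theorem 3.3 to general $M$, where the gradient itself passes information between columns.
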